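# Welfare Maximization and Proportionality in Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank aggregation, weighted input rankings over $m$ candidates are combined into one output ranking. Lederer's proportionality axiom uPJR asks that an input ranking of weight $\alpha$ agree with the output on at least $\lfloor\alpha\binom m2\rfloor$ pairs of candidates. The rules proposed for this axiom are sequential procedures based on budgets. We ask whether it can instead be met by a Thiele rule, which maximizes the weighted sum of a nondecreasing function of the numbers of agreements. We show that the best worst-case shortfall achievable by such rules is $\Theta(m)$. The rule based on harmonic numbers gives every input ranking at least $\alpha\binom m2-6m$ agreements. Every Thiele rule, concave or not, falls short by $\Omega(m)$ on some profile, so none satisfies uPJR when $m$ is large. We also determine, up to $O(m)$, what the harmonic rule and the Squared Kemeny rule guarantee to single rankings and to groups. In particular, the harmonic rule guarantees a group of weight $\alpha$ an average of $\frac{\alpha}{1+\alpha}\binom m2-O(m)$ agreements. The leading term is two to four times the one proved for Lederer's rules.

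## 1 Introduction

Consider a travel website with one slider for each of price, guest reviews, and location. Each criterion ranks the hotels, the sliders assign weights, and the website displays one combined ranking. A user who moves the location slider to 10% expects location to have some effect, even if the other two criteria point elsewhere.

Lederer, Peters, and Wąs (2024) proposed to measure this effect by the number of pairs of candidates that an input ranking and the output order in the same way. This number is the *utility* of the input ranking. With $m$ candidates there are $N=\binom m2$ pairs, so a ranking of weight $\alpha$ deserves a utility of $\lfloor\alpha N\rfloor$. Lederer (2025) named this requirement *unanimous proportional justified representation* (uPJR). He also gave the first social welfare functions (SWFs) that satisfy it, the Proportional Sequential Borda rule and the Flow-adjusting Borda rule. Both fill the output position by position and charge the input rankings for each choice.

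The other rules analyzed in Lederer's paper have a different form. The Squared Kemeny rule and the Chamberlin–Courant SWF, like the Kemeny rule itself, apply a nondecreasing function to each utility and maximize the weighted sum. In analogy with committee voting, we call such rules *Thiele SWFs*. They have several properties that one would like the website to have.

- A ranking that is optimal for two settings of the sliders is optimal for every mixture of these settings.
- If the function is strictly increasing, shifting weight to one criterion, proportionally from all others, never lowers its utility.
- Under the same assumption, the output is Pareto efficient.

However, Lederer's only positive result for a Thiele SWF is that the Chamberlin–Courant SWF gives one agreement to each ranking that deserves one. For the Squared Kemeny rule, he shows that a ranking may deserve $m/5$ agreements and receive none. This suggests our question: *how close to uPJR can a Thiele SWF come?*

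**Our Contribution.** The *deficit* of a rule is the largest amount by which the utility of a ranking of weight $\alpha$ can fall below $\alpha N$. We show that the smallest deficit of a Thiele SWF is $\Theta(m)$, which is the order of the number of pairs that involve a single candidate.

- As a warm-up, we determine the worst case of the Squared Kemeny rule for every weight, up to $O(m)$ (Theorem 1 and Proposition 1). Rankings of weight at least $1/4$ receive their share up to $m+3$, but a ranking of weight $1/9$ can be completely reversed. The deficit of the rule is $N/9\pm O(m)$.
- We then study the *Harmonic Kemeny rule*, the analogue of Proportional Approval Voting. Its deficit is at most $6m$ (Theorem 2). It guarantees every group of weight $\alpha$ an average utility of $\frac{\alpha}{1+\alpha}N-8m$, which is tight for this rule up to $O(m)$ (Theorem 3). A polynomial-time local search achieves both guarantees.
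- Finally, we prove that every Thiele SWF has deficit $\Omega(m)$, already on profiles with ten rankings (Theorem 4). The function defining the rule need not be concave and may depend on $m$. Hence no Thiele SWF satisfies uPJR when $m$ is sufficiently large, and the deficit of the Harmonic Kemeny rule is optimal among Thiele SWFs up to a constant factor.

| Rule | One ranking of weight $\alpha$ | Average in a group of weight $\alpha$ |
|---|---|---|
| Lederer's two Borda rules | $\alpha$ | at least $\alpha/4$ |
| Squared Kemeny | $\gamma(\alpha)$ for $\alpha\le\frac14$, and $\alpha$ for $\alpha\ge\frac14$ | $\gamma(\alpha)$ |
| Harmonic Kemeny | $\alpha$ | $\alpha/(1+\alpha)$ |

*Table 1: Worst-case utility as a fraction of $N$, up to $O(1/m)$, where $\gamma(\alpha)=\max\{0,(3-1/\sqrt\alpha)/4\}$. The first row is due to Lederer (2025).*

**Related Work.** The closest results are those of Lederer (2025), described above, and of Lederer, Peters, and Wąs (2024). The latter prove that the Squared Kemeny rule gives a single ranking a utility of at least $(1-\sqrt{(1-\alpha)/\alpha})N$, and a group an average utility of at least $(1-1/(2\sqrt\alpha))N$ up to lower-order terms. Theorem 1 replaces both bounds by asymptotically tight ones.

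More recently, Aziz, Lederer, and Sharara (2026) extended uPJR to utilities that emphasize the top positions, again using sequential rules with budgets. Baharav et al. (2026) proved that minimizing squared angular distances is proportional when scoring vectors on a sphere are aggregated. Our results show that the corresponding statement for unrestricted rankings fails even asymptotically.

Thiele SWFs are a subclass of the ranking scoring functions of Conitzer, Rognlie, and Xia (2009). In committee voting, harmonic numbers go back to Thiele (1895), and an exchange argument shows that they give proportional committees (Aziz et al., 2017). This approach extends to independent binary issues (Skowron and Górecki, 2022) and to matroid constraints (Masařík, Pierczyński, and Skowron, 2024). Our proof of Theorem 2 follows the same plan of averaging over local changes, but it needs different changes because transitivity is not a matroid constraint. The local search follows Aziz et al. (2018). Theorem 4 is in the spirit of the limits of welfarism shown by Peters and Skowron (2020), although it concerns an axiom whose committee analogue is satisfied by a Thiele rule.

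## 2 Preliminaries

Let $\mathcal R$ be the set of strict linear orders on $m\ge2$ candidates, and let $N=\binom m2$. A *profile* is a function $R:\mathcal R\to[0,1]$ whose values sum to $1$. A *subprofile* is a function $S$ with $0\le S\le R$, and its *size* is $|S|=\sum_\succ S(\succ)$.

We write $u(\succ,\rhd)$ for the number of unordered pairs on which two rankings agree, and $d(\succ,\rhd)=N-u(\succ,\rhd)$ for their swap distance. The *average utility* of a subprofile $S$ with $|S|>0$ is $\frac1{|S|}\sum_\succ S(\succ)u(\succ,\rhd)$.

If ${\rhd}\neq{\succ}$, then some two candidates that are adjacent in $\rhd$ are ordered differently by $\succ$. Swapping them is a *step towards* $\succ$. It raises the utility of $\succ$ by one and changes every other utility by one.

### 2.1 Proportionality and Thiele SWFs

**Definition 1 (uPJR; Lederer, 2025).** A ranking $\rhd$ satisfies *uPJR* for $R$ if $u(\succ,\rhd)\ge\lfloor R(\succ)N\rfloor$ for all ${\succ}\in\mathcal R$.

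**Definition 2 (Thiele SWF).** Let $\varphi:\{0,\dots,N\}\to\mathbb R$ be nondecreasing. The *score* of a ranking $\rhd$ in a profile $R$ is
$$W_R(\rhd)=\sum_{\succ}R(\succ)\,\varphi(u(\succ,\rhd)).$$
A ranking of maximum score is *optimal*. The *Thiele SWF* of $\varphi$ returns an optimal ranking, with ties broken by a fixed order on $\mathcal R$.

The Kemeny rule has $\varphi(t)=t$, the Squared Kemeny rule has $\varphi(t)=-(N-t)^2$, and the Chamberlin–Courant SWF has $\varphi(t)=\min\{t,1\}$. Scaling all weights does not affect optimality, so we sometimes specify weights first and normalize them later.

**Definition 3 (Deficit).** The *deficit* of a Thiele SWF is the supremum of $R(\succ)N-u(\succ,\rhd)$ over all profiles $R$, all rankings $\succ$, and all optimal rankings $\rhd$.

Quantifying over all optimal rankings is harmless. By renaming the candidates, we can make any given optimal ranking the first one in the tie-breaking order. In particular, a Thiele SWF with deficit greater than $1$ fails uPJR.

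### 2.2 Reversing Classes of Pairs

A single pair can be reversed only if its candidates are adjacent. We can nevertheless divide the pairs into classes of equal size that can be reversed independently. Throughout the paper, let
$$q=\lfloor m/2\rfloor\qquad\text{and}\qquad \ell=N/q\in\{m-1,m\}.$$

**Lemma 1.** *For every ranking $\rhd$, the pairs of candidates can be partitioned into $q$ classes of size $\ell$ such that, for every set $J$ of classes, reversing exactly the pairs in these classes yields a ranking $\rhd^J$.*

*Proof.* We use the standard device of placing each successive candidate above or below all earlier ones. Let ${\rhd}=x_1,\dots,x_m$. For a set $Y$ of candidates, list $Y$ in reverse order, followed by the other candidates in their original order. This reverses a pair $\{x_i,x_j\}$ with $i<j$ if and only if $x_j\in Y$.

Hence any union of the sets $P_j=\{\{x_i,x_{j+1}\}:i\le j\}$, $0\le j<m$, can be reversed. Since $|P_j|=j$, we may take the classes $P_j\cup P_{\ell-j}$, where $j=1,\dots,q$ if $m$ is odd and $j=0,\dots,q-1$ if $m$ is even. ∎

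If a random set $J$ contains each class with probability $p$, then each pair is reversed with probability $p$. Thus, for every ranking $\succ$,
$$\mathbb E\,u(\succ,\rhd^J)=pN+(1-2p)\,u(\succ,\rhd).\tag{1}$$

## 3 The Squared Kemeny Rule and uPJR

We begin with the Thiele SWF that was originally proposed for proportional rank aggregation. In Lederer's counterexample, the ranking that receives no utility has weight $\Theta(1/m)$. Lemma 1 gives an example in which its weight is constant.

**Example 1 (A ranking of weight $1/9$ is reversed).** Consider the following profile, where $m=8$ and $N=28$.

| Weight | Ranking |
|---|---|
| $2/9$ | $x_8,x_1,x_2,x_3,x_4,x_5,x_6,x_7$ |
| $2/9$ | $x_7,x_2,x_1,x_3,x_4,x_5,x_6,x_8$ |
| $2/9$ | $x_6,x_3,x_1,x_2,x_4,x_5,x_7,x_8$ |
| $2/9$ | $x_5,x_4,x_1,x_2,x_3,x_6,x_7,x_8$ |
| $1/9$ | $x_8,x_7,x_6,x_5,x_4,x_3,x_2,x_1$ |

Each of the first four rankings reverses one of the four classes of ${\rhd}=x_1,\dots,x_8$. By (1), a ranking at distance $t$ from $\rhd$ has average distance $N/4+t/2$ from these four. Its weighted sum of squared distances is therefore at least
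$$\frac89\Big(\frac N4+\frac t2\Big)^2+\frac19(N-t)^2=\frac{N^2}{6}+\frac{t^2}{3},$$
with equality for $t=0$. So $\rhd$ is the unique optimal ranking, and the last input ranking has utility $0$. The same construction works whenever $4$ divides $q$, by splitting the classes into four equal groups.

The next two results show that $1/9$ is asymptotically the exact threshold. Recall that $\gamma(\alpha)=\max\{0,(3-1/\sqrt\alpha)/4\}$, so $\gamma(1/9)=0$ and $\gamma(1/4)=1/4$.

**Theorem 1.** *Let $\rhd$ be optimal for a profile $R$ under the Squared Kemeny rule.*

1. *Every subprofile of size $\alpha>0$ has average utility at least $\gamma(\alpha)N-2m$.*
2. *Every ranking of weight $\alpha\ge1/4$ has utility at least $\alpha N-m-3$.*

*Proof.* Write $d_\succ=d(\succ,\rhd)$. Reversing a uniformly random class of $\rhd$ changes $d_\succ$ by at most $\ell$ in absolute value, and by $(N-2d_\succ)/q$ in expectation. Optimality thus gives $0\le\sum_\succ R(\succ)\,2d_\succ(N-2d_\succ)/q+\ell^2$, that is,
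$$\sum_\succ R(\succ)\,d_\succ(2d_\succ-N)\le \frac{N\ell}{2}.\tag{2}$$

*Claim (1).* We may assume $\alpha\ge1/9$. Since $(4d-N)^2=8d(2d-N)+N^2$, inequality (2) implies $\sum_\succ R(\succ)(4d_\succ-N)^2\le(N+2\ell)^2$. By Jensen's inequality, the average distance $\bar d$ of the subprofile satisfies $\alpha(4\bar d-N)^2\le(N+2\ell)^2$. Hence
$$N-\bar d\ge\gamma(\alpha)N-\frac{\ell}{2\sqrt\alpha}\ge\gamma(\alpha)N-2m.$$

*Claim (2).* Let $\succ^*$ have weight $\alpha$ and distance $d^*$ from $\rhd$. We may assume $\alpha<1$ and $d^*\ge1$. Put
$$a=\alpha d^*-\tfrac12,\qquad b=\sum_{\succ\ne\succ^*}R(\succ)\,d_\succ.$$
One step towards $\succ^*$ changes the weighted sum of squared distances by at most $2b-2\alpha d^*+1$. Optimality therefore gives $b\ge a$.

We show that $a\le\alpha(1-\alpha)N+(\ell+1)/4$. For this, suppose $a>\alpha(1-\alpha)N$, which is at least $(1-\alpha)N/4$. By Jensen's inequality, the rankings other than $\succ^*$ contribute at least $2b^2/(1-\alpha)-Nb$ to the left side of (2). This expression is increasing for $b\ge(1-\alpha)N/4$, so it is at least $2a^2/(1-\alpha)-Na$. The ranking $\succ^*$ contributes at least $2a^2/\alpha-Na-N/2$. Consequently,
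$$\frac{N(\ell+1)}2\ge\frac{2a}{\alpha(1-\alpha)}\big(a-\alpha(1-\alpha)N\big)\ge2N\big(a-\alpha(1-\alpha)N\big).$$
This proves the bound on $a$. It follows that $d^*\le(1-\alpha)N+\frac{\ell+3}{4\alpha}\le(1-\alpha)N+m+3$. ∎

These guarantees are tight up to $O(m)$. The proof extends Example 1 and is given in Appendix A.

**Proposition 1.** *Let $m\ge2$ and $\alpha\in(0,1]$. Each of the following occurs for some profile and some ranking that is optimal under the Squared Kemeny rule.*

1. *A ranking of weight $\alpha$ has utility at most $\alpha N+\frac12$.*
2. *If $\alpha\le1/4$, a ranking of weight $\alpha$ has utility at most $\gamma(\alpha)N+8m$.*
3. *If $\alpha\ge1/4$, a subprofile of size $\alpha$ has average utility at most $\gamma(\alpha)N+8m$.*

**Remark 1.** The function $\alpha-\gamma(\alpha)$ equals $\alpha$ on $(0,1/9]$, is convex on $[1/9,1/4]$, and vanishes at $1/4$. Its maximum on $(0,1/4]$ is thus $1/9$, and the deficit of the Squared Kemeny rule is $N/9\pm O(m)$.

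## 4 The Harmonic Kemeny Rule and uPJR

We now show that a different function reduces the deficit from quadratic to linear. Let $H(t)=\sum_{i=1}^t1/i$, with $H(0)=0$. The *Harmonic Kemeny rule* is the Thiele SWF of $H$.

In committee voting, one helps an underrepresented voter by exchanging a random committee member for a candidate that this voter approves. Every other voter then loses utility with probability at most proportional to her current utility, and this is what harmonic scores need. Steps towards an underrepresented ranking lack this property, because another ranking of small utility may lose in each of them.

We repair this by combining two changes. First we take $2\ell$ steps towards the underrepresented ranking. Then we reverse two random classes, which contain $2\ell$ pairs in total. A ranking of small utility disagrees with most of these pairs in expectation, so the second change returns most of what it may have lost in the first. The next lemma makes this precise.

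**Lemma 2.** *Let $q\ge2$, let $\succ$ and $\rhd$ be rankings with $u(\succ,\rhd)=t$, and let $J$ be a uniformly random set of two classes of $\rhd$. Then*
$$\mathbb E\,H(u(\succ,\rhd^J))\ge H(t+2\ell)-\frac4q-\frac{37}{q^2}.$$

*Proof.* Let $a_k\in\{0,\dots,\ell\}$ be the number of pairs in class $k$ on which $\succ$ and $\rhd$ agree, so $\sum_ka_k=t$. For $J=\{k,k'\}$, put
$$B=a_k+a_{k'},\qquad X=2\max\{B-\ell,0\}.$$
Then $u(\succ,\rhd^J)=t+2\ell-2B$ and $X\le\min\{2\ell,t\}$. The lemma is immediate for $t=0$, so assume $t>0$.

From $(\ell-a_k)(\ell-a_{k'})\ge0$ we get $X\le2a_ka_{k'}/\ell$. Moreover, $\mathbb E[a_ka_{k'}]=\frac{t^2-\sum_ia_i^2}{q(q-1)}\le\frac{t^2}{q^2}$. Thus
$$\mathbb E B=\frac{2t}q,\qquad \mathbb E X\le\frac{2t^2}{\ell q^2}.\tag{3}$$

Write $H(t+2\ell)-H(t+2\ell-2B)=L_1+L_2$, where

- $L_1$ is the sum of the $2B-X$ smallest numbers among $\frac1{t+1},\dots,\frac1{t+2\ell}$, and
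- $L_2$ is the sum of the $X$ smallest numbers among $1,\frac12,\dots,\frac1t$.

*Case 1: $t\ge4\ell$.* Here $L_1\le\frac{2B-X}t$ and $L_2\le\frac X{t-2\ell}\le\frac Xt+\frac{4\ell X}{t^2}$. By (3), $\mathbb E[L_1+L_2]\le\frac4q+\frac8{q^2}$.

*Case 2: $t<4\ell$.* Put $r=t/\ell<4$. The average of the smallest numbers in a list is at most the average of the whole list. Hence
$$L_1\le\frac B\ell\big(H(t+2\ell)-H(t)\big)\le\frac B\ell\ln\Big(1+\frac2r\Big),\qquad L_2\le\frac XtH(t).$$
Since $r\ln(1+2/r)$ is increasing in $r$, (3) gives
$$\mathbb EL_1\le\frac{8\ln(3/2)}q\le\frac{13}{4q},\qquad \mathbb EL_2\le\frac{8H(4\ell)}{q^2}.$$
Finally, $4\ell\le8q+4$, and $H(n)\le1+\ln n\le\ln90+\frac n{90}\le\frac92+\frac n{90}$ for all $n\ge1$. So $8H(4\ell)\le\frac34q+37$, and $\mathbb E[L_1+L_2]\le\frac4q+\frac{37}{q^2}$. ∎

Our guarantees need only approximate local optimality. Fix a profile $R$ and a ranking $\rhd$. For each ranking $\succ$ with $R(\succ)>0$ and $d(\succ,\rhd)\ge2\ell$, fix a ranking $\rhd_\succ$ reached from $\rhd$ by $2\ell$ steps towards $\succ$. The *neighbors* of $\rhd$ are the rankings obtained by reversing two classes of $\rhd$, or two classes of some $\rhd_\succ$. We call $\rhd$ *stable* if no neighbor has a harmonic score larger than $W_R(\rhd)+1/q^2$. Every optimal ranking is stable.

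**Theorem 2.** *If $\rhd$ is stable for $R$, then $u(\succ,\rhd)\ge R(\succ)N-6m$ for every ranking $\succ$. In particular, the Harmonic Kemeny rule has deficit at most $6m$.*

*Proof.* Fix $\succ$ and put $\alpha=R(\succ)$, $s=u(\succ,\rhd)$, and $t=s+4\ell$. If $t>\alpha N$, there is nothing to prove, so assume $t\le\alpha N$. Then $q\ge4$ and $\rhd_\succ$ is defined. Let $\rhd'$ arise from $\rhd_\succ$ by reversing two uniformly random classes.

Every ranking $\succ'$ satisfies $u(\succ',\rhd_\succ)+2\ell\ge u(\succ',\rhd)$. Lemma 2, applied to $\rhd_\succ$, therefore gives
$$\mathbb E\,H(u(\succ',\rhd'))-H(u(\succ',\rhd))\ge-\frac4q-\frac{37}{q^2}.$$

For $\succ$ itself, let $A\le2\ell$ be the number of pairs in the two classes on which $\rhd_\succ$ disagrees with $\succ$. Then $u(\succ,\rhd')=s+2A\le t$ and $\mathbb EA=2(N-s-2\ell)/q$. Hence
$$\mathbb E\,H(u(\succ,\rhd'))-H(s)\ge\frac{2\,\mathbb EA}t=\frac4q\cdot\frac{N-t+2\ell}t.$$

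By stability,
$$\alpha\cdot\frac4q\cdot\frac{N-t+2\ell}t\le(1-\alpha)\Big(\frac4q+\frac{37}{q^2}\Big)+\frac1{q^2}.$$
We multiply by $qt/4$ and use $t/q\le\alpha\ell$ to obtain
$$\alpha N\le t-2\alpha\ell+\frac{(38-37\alpha)t}{4q}\le t+\frac{\alpha(30-37\alpha)}4\,\ell\le t+2\ell.$$
Thus $s\ge\alpha N-6\ell\ge\alpha N-6m$. ∎

The same lemma gives a guarantee for arbitrary groups, whose members need not have anything in common.

**Theorem 3.** *If $\rhd$ is stable for $R$, then every subprofile of size $\alpha>0$ has average utility at least $\frac\alpha{1+\alpha}N-8m$. Conversely, for every $\alpha\in(0,1]$, there are a profile and a ranking optimal under the Harmonic Kemeny rule for which a subprofile of size $\alpha$ has average utility less than $\frac\alpha{1+\alpha}N+m$.*

*Proof.* The guarantee is trivial if $q<2$. Otherwise, reverse two random classes of $\rhd$. Lemma 2, stability, and the bound $H(t+2\ell)-H(t)\ge\frac{2\ell}{t+2\ell}$ give
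$$\sum_\succ R(\succ)\frac N{u(\succ,\rhd)+2\ell}\le2+\frac{19}q.$$
Let $\bar u$ be the average utility of the subprofile. By Jensen's inequality, the subprofile contributes at least $\alpha N/(\bar u+2\ell)$ to the left side. The remaining weight contributes at least $(1-\alpha)N/(N+2\ell)\ge1-\alpha-2/q$. Therefore
$$\bar u+2\ell\ge\frac{\alpha N}{1+\alpha+21/q}\ge\frac{\alpha N}{1+\alpha}-\frac{21\alpha\ell}{(1+\alpha)^2}\ge\frac{\alpha N}{1+\alpha}-6\ell.$$

For the converse, fix a ranking $\rhd$ and let $t$ be the smallest multiple of $\ell$ that is at least $\frac\alpha{1+\alpha}N$. Spread weight $\alpha$ uniformly over the rankings $\rhd^J$ with $|J|=q-t/\ell$, and put weight $1-\alpha$ on $\rhd$. Every member of the first group has utility $t$ for $\rhd$.

By (1), moving to a ranking at distance $k$ from $\rhd$ changes the average utility of this group by $(1-2t/N)k$. Since $H(t')-H(t)\le(t'-t)/t$ for all $t'$, the score changes by at most
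$$\frac{\alpha(1-2t/N)k}t-\frac{(1-\alpha)k}N=k\Big(\frac\alpha t-\frac{1+\alpha}N\Big)\le0.$$
Hence $\rhd$ is optimal. ∎

**Remark 2.** A stable ranking can be found in polynomial time when the profile is given as a list of $n$ rankings with rational weights. Start anywhere and move to a neighbor as long as this raises the score by more than $1/q^2$. There are at most $(n+1)\binom q2$ neighbors, and there are at most $q^2H(N)$ moves because scores lie in $[0,H(N)]$.

## 5 Arbitrary Thiele SWFs and uPJR

Theorem 2 says nothing about weights below $12/(m-1)$, and one might hope to remove its additive term by adjusting the harmonic numbers. Our last result shows that no choice of $\varphi$ achieves this. We have not optimized the constants.

**Theorem 4.** *Let $m\ge1000$. Every Thiele SWF has deficit greater than $\frac1{500}\lfloor m/1000\rfloor$, even on profiles in which at most ten rankings have positive weight. In particular, no Thiele SWF satisfies uPJR when $m\ge500\,000$.*

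The idea is as follows. Suppose a ranking of weight about $1/10$ faces its reverse. If we slightly increase its weight, a nearly proportional rule must move the output towards it. We can stop this movement by adding about nine times as much weight to the reverse ranking, but this also cancels the increase in entitlement. We will instead add eight rankings that jointly resist *every* movement of $O(m)$ steps, in any direction. They stop the movement with less weight, so part of the increased entitlement remains.

We first construct these rankings.

**Lemma 3.** *Let $\rhd$ be a ranking, let $T\ge1$ be an integer, and let $t,t'\in\{0,\dots,N\}$ satisfy $t+t'\ge N+2mT+16T^2$. There are rankings $\succ_r$ and $\succ'_r$, for $r\in\{0,1,2,3\}$, with $u(\succ_r,\rhd)=t$ and $u(\succ'_r,\rhd)=t'$ and with the following property. For every ranking $\rhd'$, there are $k_0,\dots,k_3\in\{0,\dots,T\}$ such that*
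$$u(\succ_r,\rhd')+u(\succ'_r,\rhd')\le t+t'-2k_r\ \text{ for all } r,\qquad \sum_rk_r\ge3\min\{d(\rhd,\rhd'),T\}.$$

*Proof.* Let ${\rhd}=x_1,\dots,x_m$. For each $r$, divide $\rhd$ into blocks by cutting after every position $jT$ with $j\equiv r\pmod 4$. Each block has at most $4T$ candidates. The set $Z_r$ of pairs that lie inside a block thus satisfies $|Z_r|\le2mT\le t$.

Starting from $\rhd$, swap adjacent blocks until their order is reversed, keeping the order inside each block. The utility for $\rhd$ goes from $N$ to $|Z_r|$ and changes by at most $16T^2$ per swap. Some ranking on the way therefore has utility in $[t-16T^2,t]$. The ranking with the opposite order of blocks has utility at most $N+|Z_r|-t+16T^2\le t'$.

Move these two rankings towards $\rhd$ until their utilities are exactly $t$ and $t'$, and call the results $\succ_r$ and $\succ'_r$. On every pair at least one of them agrees with $\rhd$, and on $Z_r$ both do. If $F$ is the set of pairs on which $\rhd'$ and $\rhd$ differ, we get
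$$u(\succ_r,\rhd')+u(\succ'_r,\rhd')\le t+t'-2|F\cap Z_r|.$$

Call a pair $\{x_i,x_j\}$ *near* if $|i-j|\le T$. We claim that $F$ contains at least $\min\{|F|,T\}$ near pairs. This is clear unless $F$ contains a pair $\{x_i,x_j\}$ with $j-i>T$. In that case, for each $h\in\{1,\dots,T\}$, consider the index sequence
$$i,\ i+h,\ i+h+T,\ i+h+2T,\ \dots,\ j,$$
whose last increment is at most $T$. Since $\rhd'$ ranks $x_j$ above $x_i$, it reverses some consecutive pair of this sequence. These $T$ near pairs are distinct, because each contains an index strictly between $i$ and $j$ whose residue modulo $T$ determines $h$.

Choose a set $F'\subseteq F$ of exactly $\min\{|F|,T\}$ near pairs, and put $k_r=|F'\cap Z_r|$. A near pair is separated by a cut for at most one value of $r$, so $\sum_rk_r\ge3|F'|$. ∎

*Proof of Theorem 4.* Put
$$T=\lfloor m/1000\rfloor,\qquad K=T/500,\qquad D=\lfloor N/200\rfloor.$$
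For $m\ge1000$, we have $D\ge0.0024m^2\ge2mT+16T^2\ge82T$. Let $\varphi$ be nondecreasing, and assume for contradiction that its deficit is at most $K$ on profiles with at most ten rankings.

**Step 1: Profiles with two rankings.** For $a\in(0,1)$ and an integer $c$ with $0\le c<2N$, define
$$V_a(c)=\max\{a\varphi(t)+(1-a)\varphi(t'):t,t'\in\{0,\dots,N\},\ t+t'\le c\}.$$
This function is nondecreasing in $c$. As $\varphi$ is nondecreasing, the maximum is attained with $t+t'=c$. We then call $t$ an *optimal split* for $(a,c)$. If $c\ge N$, every optimal split satisfies
$$aN-K\le t\le aN+K+(c-N).\tag{4}$$

To see this, give weights $a$ and $1-a$ to two rankings at distance $2N-c$. By the triangle inequality, their utilities always sum to at most $c$. The utilities $(t,c-t)$ are realized by a ranking on a shortest path between them, which is therefore optimal. Our assumption gives $t\ge aN-K$ and $c-t\ge(1-a)N-K$, which is (4).

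**Step 2: Comparing slopes.** Write $V=V_{1/10}$. We now find a point where $V$ is steep and a point where $\varphi$ is flat, by a discrete form of Riesz's rising sun argument. Let $t_1$ be an optimal split for $(1/10,N+D)$. By (4), $t_1\le N/10+K+D$. Put
$$\Delta=\varphi(t_1+D)-\varphi(t_1),\qquad \sigma=\frac{\Delta}{10(D+2T)},\qquad \lambda=\frac\Delta{D-2T}.$$
Since $D\ge82T$, we have $\frac32\sigma\ge\frac\lambda7$. Replacing $t_1$ by $t_1+D$ shows that $V(N+2D)-V(N+D)\ge\Delta/10$.

Let $c$ maximize $V(c)-\sigma c$ over $\{N+D,\dots,N+2D\}$. Then
$$V(c)-V(c-j)\ge\sigma j\qquad\text{for } j=0,\dots,2T.\tag{5}$$
If $c-j\ge N+D$, this holds by the choice of $c$. Otherwise, monotonicity and the choice of $c$ give
$$V(c)-V(c-j)\ge V(N+2D)-\sigma D-V(N+D)\ge\frac\Delta{10}-\sigma D=2T\sigma.$$

Next, let $s_0$ be the smallest maximizer of $\varphi(s)-\lambda s$ over $\{t_1,\dots,t_1+D\}$. Every $s$ in this range with $s>t_1+D-2T$ satisfies $\varphi(s)-\varphi(t_1)\le\Delta\le\lambda(s-t_1)$, so it is no better than $t_1$. Thus $s_0+2T\le t_1+D$, and
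$$\varphi(s_0+j)-\varphi(s_0)\le\lambda j\qquad\text{for } j=0,\dots,2T.\tag{6}$$

**Step 3: A profile that resists movement.** Fix a ranking $\rhd$ and an optimal split $t$ for $(1/10,c)$. Since $c\ge N+D$, Lemma 3 applies with $t'=c-t$. Let $Q$ give weight $1/40$ to each $\succ_r$ and weight $9/40$ to each $\succ'_r$, adding weights if rankings coincide.

Then $W_Q(\rhd)=V(c)$, whereas $W_Q(\rhd')\le\frac14\sum_rV(c-2k_r)$ for every ranking $\rhd'$. By (5),
$$W_Q(\rhd)-W_Q(\rhd')\ge\frac\sigma2\sum_rk_r\ge\frac\lambda7\min\{d(\rhd,\rhd'),T\}.\tag{7}$$

**Step 4: The underrepresented ranking.** Put $\beta=(s_0+K)/N$ and $\varepsilon=T/N$. The bounds on $s_0$ and $t_1$ give
$$0<\beta N\le N/10+2D+2K-2T\le0.11N.$$
Let $s$ be an optimal split for $(\beta,N)$. By (4), $s_0\le s\le s_0+2K$. Choose a ranking $\succ$ with $u(\succ,\rhd)=s$. Our final profile puts weight $\beta+\varepsilon$ on $\succ$ and weight $1-\beta$ on its reverse, and adds the weights $\frac{15}2\varepsilon Q$. It uses at most ten rankings.

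If $\succ$ has utility $y$, then $\succ$ and its reverse contribute
$$G(y)=(\beta+\varepsilon)\varphi(y)+(1-\beta)\varphi(N-y)$$
to the score. The choice of $s$ and the inequality $s\ge s_0$ imply
$$G(y)-G(s)\le\varepsilon\big(\varphi(y)-\varphi(s)\big)\le\varepsilon\big(\varphi(y)-\varphi(s_0)\big).$$
For $y=s+j$ with $0\le j\le T$, this is at most $\varepsilon\lambda(j+2K)$ by (6). Moreover, a maximizer $y$ of $G$ is an optimal split for $(\frac{\beta+\varepsilon}{1+\varepsilon},N)$, so (4) gives $y\le s_0+T+2K$. For this maximizer, the same bound is at most $\varepsilon\lambda(T+2K)$. Hence, for all $j$ with $0\le j\le N-s$,
$$G(s+j)-G(s)\le\varepsilon\lambda\big(\min\{j,T\}+2K\big).\tag{8}$$

Now consider a ranking $\rhd'$ with $u(\succ,\rhd')=s+j$ and $j\ge28K$, and put $\mu=\min\{j,T\}\ge28K$. We have $d(\rhd,\rhd')\ge j$. By (7) and (8), the score of $\rhd'$ minus the score of $\rhd$ is at most
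$$\varepsilon\lambda(\mu+2K)-\frac{15}2\varepsilon\cdot\frac\lambda7\mu=\varepsilon\lambda\Big(2K-\frac\mu{14}\Big)\le0.$$
So either $\rhd$ is optimal or no such $\rhd'$ is. In both cases, some optimal ranking gives $\succ$ a utility less than $s+28K\le\beta N+29K$.

On the other hand, $\beta\le0.11$ and $\varepsilon\le10^{-3}$, so the normalized weight of $\succ$ is at least
$$\frac{\beta+\varepsilon}{1+8.5\varepsilon}=\beta+\varepsilon\cdot\frac{1-8.5\beta}{1+8.5\varepsilon}\ge\beta+0.06\,\varepsilon.$$
Its proportional share is therefore at least $\beta N+0.06T=\beta N+30K$. The shortfall exceeds $K$, which is a contradiction. ∎

**Remark 3.** It matters in Theorem 4 that the objective is linear in the weights. A ranking $\rhd$ satisfies uPJR if and only if $(u(\succ,\rhd)+1)/R(\succ)>N$ for all rankings $\succ$ of positive weight. Since Lederer (2025) proves that such rankings exist, maximizing the smallest of these ratios satisfies uPJR. This objective is not of the form in Definition 2.

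## 6 Conclusion

We asked how well uPJR can be met by maximizing a weighted sum of transformed utilities. The Squared Kemeny rule can miss a proportional share by a ninth of all pairs. The Harmonic Kemeny rule misses it by only $O(m)$ pairs, and no Thiele SWF improves this order. Thus, unlike in committee voting, Thiele rules are not exactly proportional when there are many candidates, but the best of them lose only a vanishing fraction of the pairs.

We leave three questions open. First, the constants in Theorems 2 and 4 are far apart, and we do not know the smallest $m$ for which every Thiele SWF fails uPJR. Second, Theorem 4 does not cover scores that depend on more than the utility. It would be interesting to know whether any ranking scoring function satisfies uPJR for large $m$. Third, we do not know whether the Harmonic Kemeny rule satisfies Lederer's group axiom sPJR up to an additive error of $o(m^2)$.

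## A Proof of Proposition 1

By the inequality $y^2\ge x^2+2x(y-x)$, a ranking $\rhd$ is optimal under the Squared Kemeny rule if, for every ranking $\rhd'$,
$$\sum_\succ R(\succ)\,d(\succ,\rhd)\,\big(u(\succ,\rhd')-u(\succ,\rhd)\big)\le0.\tag{9}$$

*Claim (1).* Give weight $\alpha$ to a ranking and weight $1-\alpha$ to its reverse. The utility $t$ of the first ranking minimizes $\alpha(N-t)^2+(1-\alpha)t^2$, so it is an integer closest to $\alpha N$.

*Claim (2).* Let $\theta$ be the smallest multiple of $1/q$ with $\theta\ge\gamma(\alpha)+6/q$. Then $\theta N<\gamma(\alpha)N+7\ell$. If $\theta>1/4$, then $\alpha<\theta$ and Claim (1) suffices. So assume $\theta\le1/4$, which implies $q\ge24$.

Fix a ranking $\rhd_0$ and a set $I$ of $\theta q$ of its classes. Let ${\rhd}={\rhd_0^I}$, and let $\succ^*$ be the reverse of $\rhd_0$. Then $u(\succ^*,\rhd)=\theta N$. Put $p=(1/4-\theta)/(1-2\theta)\in[0,1/4]$.

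We choose a random set $J$ of classes of $\rhd_0$. From $I$, take a uniformly random subset whose size is $p|I|$, rounded up or down at random so that its mean is $p|I|$. Do the same for the complement of $I$. Each class lies in $J$ with probability $p$, and every outcome satisfies
$$d(\rhd_0^J,\rhd)=\ell\,|I\mathbin{\triangle} J|\ge\big(\theta(1-p)+(1-\theta)p\big)N-2\ell=N/4-2\ell>0.$$

Put $\Lambda=2(1-\theta)(1-2\theta)N$. Give weight $1$ to $\succ^*$, and weight $\Lambda\Pr[J]/d(\rhd_0^J,\rhd)$ to each possible ranking $\rhd_0^J$. Write $g=u(\succ^*,\rhd')-u(\succ^*,\rhd)$. The ranking $\succ^*$ contributes $(1-\theta)Ng$ to the left side of (9). By (1), the other rankings contribute $-\Lambda(1-2p)g=-(1-\theta)Ng$. Hence $\rhd$ is optimal.

Since $3-4\gamma(\alpha)=\min\{3,1/\sqrt\alpha\}$, the choice of $\theta$ gives $3-4\theta\le(1-8/q)/\sqrt\alpha$. The total weight is therefore at most
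$$1+\frac{8(1-\theta)(1-2\theta)}{1-8/q}\le\frac{(3-4\theta)^2}{1-8/q}\le\frac1\alpha.$$
Add weight to $\rhd$ until the total is $1/\alpha$. This does not affect (9). The ranking $\succ^*$ differs from all other rankings used, because $|I|<q$ and $|J|\le q/4+2<q$. After normalization, it has weight $\alpha$ and utility $\theta N<\gamma(\alpha)N+7\ell$.

*Claim (3).* If $q<4$, then $N\le8m$ and the claim is trivial. Otherwise, let $p'$ be a multiple of $1/q$ closest to $1/4$, so $|4p'-1|\le2/q$. Let $p$ be the largest multiple of $1/q$ with $4p-1\le(1-2/q)/\sqrt\alpha$. Then $p'\le p\le3/4$, and
$$\alpha(4p-1)^2+(1-\alpha)(4p'-1)^2\le(1-2/q)^2+(2/q)^2\le1.$$

Fix a ranking $\rhd$. Spread weight $\alpha$ uniformly over the rankings $\rhd^J$ with $|J|=pq$, and weight $1-\alpha$ uniformly over those with $|J|=p'q$. By (1) and the identity $8p(1-2p)=1-(4p-1)^2$, the left side of (9) equals
$$-\frac N8\,d(\rhd,\rhd')\,\big(1-\alpha(4p-1)^2-(1-\alpha)(4p'-1)^2\big)\le0.$$
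Thus $\rhd$ is optimal. The maximality of $p$ and $\alpha\ge1/4$ give $p>1-\gamma(\alpha)-2/q$. Every member of the first group therefore has utility $(1-p)N<\gamma(\alpha)N+2\ell$. ∎
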